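\documentclass[12pt]{elsarticle}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\LL}{\mathcal{L}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\begin{document}

\begin{frontmatter}
\title{A Short Proof of a Lyapunov Criterion for Domain Recurrence and Residence Time of Stochastic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Yin, Ding and Khoo gave a Lyapunov criterion for the regularity, domain recurrence and mean residence time of It\^o equations with continuous, locally Lipschitz, time-dependent coefficients. The criterion asks for a nonnegative, radially unbounded function whose drift is bounded by an integrable function of time, and whose decrease and noise together dominate a class $\mathcal K$ function of the state. A short proof of the full criterion is presented. Regularity and recurrence are obtained at once from one bounded exponential submartingale, by letting its parameter tend to zero. Apart from local existence of solutions, only It\^o's formula and the elementary limit theorems for expectations are used. An example shows that almost sure convergence to the origin, an intermediate assertion in the original proof, can fail under the hypotheses. Under the same hypotheses, the submartingale also bounds the probability that the residence time exceeds a large time $T$ by a multiple of $T^{-1/2}$. This order is optimal, and the bound gives a sufficient condition for domain aiming control.
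\end{abstract}
\end{frontmatter}

\section{Introduction}

We work on a filtered probability space $(\Omega,\mathcal F,\pp,\{\mathcal F_t\}_{t\ge0})$ that satisfies the usual conditions and carries an $m$-dimensional Brownian motion $B_t$. We write $|\cdot|$ for the Euclidean norm, $\rr_+=[0,\infty)$, $a\wedge b=\min(a,b)$, $a^+=\max(a,0)$ and $\inf\emptyset=\infty$. The boundary, complement and closure of a set $U\subset\rr^n$ are $\partial U$, $U^c$ and $[U]$.

Substituting a Markov control $u=u(t,X(t))$ into the system
\begin{equation}\label{control}
dX(t)=b(t,X(t),u)\,dt+g(t,X(t),u)\,dB_t
\end{equation}
produces a closed-loop equation
\begin{equation}\label{sde}
dX(t)=f(t,X(t))\,dt+\sigma(t,X(t))\,dB_t,\qquad X(s)=x_0\in\rr^n,\quad t\ge s\ge0 .
\end{equation}
In the domain aiming problem of Yin, Ding and Khoo \cite{YDK}, the state starts outside a bounded domain $U$ containing the origin, and the control has to bring it to $\partial U$ by a given time with a given probability. One therefore needs to know that the solution of (\ref{sde}) does not explode, that it reaches $\partial U$, and how long this takes. The main theorem of that paper, \cite[Theorem 3.1]{YDK}, answers these questions with one Lyapunov function $V$. Its recurrence condition, (H3) below, is of the type used in Mao's stochastic LaSalle theory \cite{Mao2001}. It lets noise in $V(t,X(t))$ replace the strict decrease required by the classical test of Khasminskii \cite[Theorem 3.9]{Kh}.

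The proof of recurrence in \cite{YDK} has four stages. Regularity comes from a separate Khasminskii-type theorem. The semimartingale convergence theorem of Liptser and Shiryayev \cite{LS} is then applied to $V(t,X(t))$. An argument from \cite{Mao2001} shows that the martingale part has finite total quadratic variation. Finally, a stochastic Barb\u{a}lat lemma \cite{YX} is invoked to conclude that $X(t)\to0$ almost surely. This last assertion is more than recurrence requires, and for time-dependent coefficients it does not follow from the hypotheses (Example \ref{ex1}). A different route to recurrence, for time-homogeneous equations, was recently given by Kordabad, Majumdar and Soudjani \cite{KMS}. They use one function to keep paths from escaping and a second to ensure progress towards the target.

Here the four stages are replaced by one application of It\^o's formula. After a deterministic correction of $V$, the process
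$$
\exp\Big(-aV(t,X(t))-\frac{a^2}{2}\int_s^t\mu(|X(u)|)\,du\Big),\qquad 0<a\le2,
$$
is a submartingale with values in $(0,1]$, where $\mu$ is the class $\mathcal K$ function in (H3). It tends to $0$ on paths that explode and on paths that never reach $\partial U$. Its initial value tends to $1$ as $a\downarrow0$. Hence both kinds of path have probability zero. No martingale convergence theorem, maximal inequality, Gronwall inequality or Markov property is needed, and the hypotheses are those of \cite{YDK}.

The exponential device has earlier sources. It is the classical way to compute the law of a Brownian passage time \cite[Section 2.8]{KS}. The closest use known to us is in discrete time: Chatterjee and Fu \cite{CF} and Huang, Fu and Chatterjee \cite[Proposition 1]{HFC} use an exponential martingale with a small parameter to prove that a nonnegative supermartingale with bounded, nondegenerate increments hits zero, with a tail of order $k^{-1/2}$. Theorem \ref{tail} is a continuous-time counterpart of their estimate. Absorbing a summable error into the Lyapunov function is also standard; see \cite{RS}. What we add is the observation that (H3) makes the above process a submartingale for all $a\in(0,2]$, so that it settles explosion and recurrence together.

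Section 2 contains the exponential estimate and proves regularity. Section 3 completes the proof of the theorem of Yin, Ding and Khoo, and then gives the tail bound and two examples. Section 4 applies the bounds to domain aiming control, and Section 5 concludes.

\section{Regularity of the solution}

Let $\mathbf C^{1,2}$ be the class of functions $V$ on $\rr_+\times\rr^n$ for which $V$, $V_t$, $V_x$ and $V_{xx}$ are continuous, with $V_x$ written as a row vector. Put
$$
\LL V=V_t+V_xf+\tfrac12\,\mathrm{tr}\big(\sigma^TV_{xx}\sigma\big).
$$
A function $\mu:\rr_+\to\rr_+$ is of class $\mathcal K$ if it is continuous and strictly increasing and vanishes at $0$. The hypotheses of \cite[Theorem 3.1]{YDK} are the following.

\begin{itemize}
\item[(H1)] The coefficients $f$ and $\sigma$ are continuous on $\rr_+\times\rr^n$. On each set $[0,T]\times\{|x|\le R\}$ they are Lipschitz in $x$, uniformly in $t$.
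\item[(H2)] The function $V\in\mathbf C^{1,2}$ is nonnegative, and $\inf_{t\ge0,\,|x|\ge R}V(t,x)\to\infty$ as $R\to\infty$.
\item[(H3)] For some integrable $\nu:\rr_+\to\rr_+$, some $\mu\in\mathcal K$ and all $(t,x)$,
$$
\LL V(t,x)\le\nu(t)\wedge\Big(\nu(t)+|V_x(t,x)\sigma(t,x)|^2-\mu(|x|)\Big).
$$
\end{itemize}

We use the standard local existence theorem, obtained by truncating the coefficients (see \cite[Chapter 5]{Fr} or \cite[Section 3.4]{Kh}). Under (H1), equation (\ref{sde}) has a pathwise unique continuous solution on an interval $[s,\zeta)$, where $\zeta$ is a stopping time and the path is unbounded if $\zeta<\infty$. The solution is called {\sl regular} if $\zeta=\infty$ a.s. For integers $k>\max(s,|x_0|)$, let
$$
\theta_k=k\wedge\inf\{t\in[s,\zeta):|X(t)|\ge k\}.
$$
Then $\theta_k<\zeta$ and $\theta_k\uparrow\zeta$. On $\{\zeta<\infty\}$ we have $|X(\theta_k)|=k$ for all large $k$.

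\begin{theorem}\label{reg}
Assume {\rm(H1)--(H3)}. For every $s\ge0$ and $x_0\in\rr^n$, the solution of {\rm(\ref{sde})} is regular and $\int_s^\infty\mu(|X(t)|)\,dt<\infty$ a.s.
\end{theorem}

\noindent{\bf Proof.} For $s\le t<\zeta$, set
$$
W(t)=V(t,X(t))+\int_t^\infty\nu(u)\,du,\qquad A(t)=\int_s^t\mu(|X(u)|)\,du .
$$
Both are nonnegative, and $w=W(s)$ is a finite constant. By It\^o's formula,
\begin{equation}\label{dW}
dW=-q\,dt+h\,dB_t,\qquad q=\nu-\LL V,\quad h=V_x\sigma,
\end{equation}
with all functions evaluated along the solution. Condition (H3) says that $q\ge0$ and $q+|h|^2\ge\mu(|X|)$.

Fix $0<a\le2$ and let $Z=\exp(-aW-\frac{a^2}{2}A)$, so that $0<Z\le1$. Then
$$
dZ=Z\Big[\Big(a-\frac{a^2}{2}\Big)q+\frac{a^2}{2}\big(q+|h|^2-\mu(|X|)\big)\Big]dt-aZh\,dB_t .
$$
Both terms in the bracket are nonnegative. By continuity, $h$ is bounded on $[s,\theta_k]$, so the stochastic integral stopped at $\theta_k$ is a martingale. Therefore
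\begin{equation}\label{key}
\EE Z(\theta)\ge e^{-aw}\qquad\mbox{for every stopping time $\theta$ with $s\le\theta\le\theta_k$.}
\end{equation}

Let $G=\{\zeta=\infty,\ A(\infty)<\infty\}$. Outside $G$ we have $Z(\theta_k)\to0$. Indeed, if $\zeta<\infty$, then $W(\theta_k)\to\infty$ by (H2), and if $\zeta=A(\infty)=\infty$, then $A(\theta_k)\to\infty$. Since $Z\le1$, bounded convergence gives
$$
e^{-aw}\le\EE Z(\theta_k)\le\pp(G)+\EE\big[Z(\theta_k)\mathbf 1_{G^c}\big]\longrightarrow\pp(G),\qquad k\to\infty .
$$
The event $G$ does not depend on $a$. Letting $a\downarrow0$, we get $\pp(G)=1$. \hfill$\Box$

\begin{remark}\label{r1}{\rm
The same computation gives the regularity test \cite[Theorem 2.1]{YDK}. Assume (H1), and let $V\in\mathbf C^{1,2}$ be nonnegative with $\LL V\le\gamma(t)+\alpha(t)V$, where $\gamma,\alpha\ge0$ are locally integrable. Assume also that $\inf_{t\le T,\,|x|=R}V(t,x)\to\infty$ as $R\to\infty$, for each $T$. For $s\le t\le T$, take
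$$
W(t)=e^{-\int_s^t\alpha(u)du}\,V(t,X(t))+\int_t^T\gamma(u)\,du,\qquad Z=e^{-aW}.
$$
The drift of $W$ is nonpositive, so $\EE Z(T\wedge\theta_k)\ge e^{-aW(s)}$. Moreover, $Z(T\wedge\theta_k)\to0$ on $\{\zeta\le T\}$. Hence $\pp(\zeta>T)\ge e^{-aW(s)}$, which tends to $1$ as $a\downarrow0$.}
\end{remark}

\section{Domain recurrence and residence time of stochastic systems}

From now on, $U$ is a bounded open domain containing $0$, and
$$
r=\inf_{x\in\partial U}|x|>0,\qquad v=\inf_{t\ge0,\,x\in\partial U}V(t,x).
$$

\begin{definition}{\rm
For $x_0\notin U$, let $\tau_U=\inf\{t\in[s,\zeta):X(t)\in\partial U\}$. We call $\tau_U-s$ the {\sl residence time} outside $U$. The solution of (\ref{sde}) is {\sl recurrent relative to $U$} if, for all $s\ge0$ and $x_0\notin U$, it is regular and $\tau_U<\infty$ a.s.}
\end{definition}

The next statement is \cite[Theorem 3.1]{YDK}, where the bound (\ref{mean}) is given for $s=0$.

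\begin{theorem}\label{main}
Under {\rm(H1)--(H3)}, the solution of {\rm(\ref{sde})} is regular and recurrent relative to $U$. If {\rm(H3)} holds in the stronger form
\begin{equation}\label{strong}
\LL V(t,x)\le\nu(t)-\mu(|x|),
\end{equation}
then, for all $s\ge0$ and $x_0\notin U$,
\begin{equation}\label{mean}
\EE(\tau_U-s)\le\frac{V(s,x_0)+\int_s^\infty\nu(t)\,dt-v}{\mu(r)} .
\end{equation}
\end{theorem}

\noindent{\bf Proof.} Regularity is part of Theorem \ref{reg}. The ball $\{|x|<r\}$ is connected, contains $0$ and misses $\partial U$, so it lies in $U$. A continuous path starting in $U^c$ stays there until it meets $\partial U$. Thus
\begin{equation}\label{geo}
\mu(|X(t)|)\ge\mu(r)>0\qquad\mbox{for } s\le t<\tau_U .
\end{equation}
It follows that $A(\infty)=\infty$ on $\{\tau_U=\infty\}$, and this event is null by Theorem \ref{reg}.

The mean is estimated by the usual Dynkin argument, as in \cite{YDK}. Under (\ref{strong}), we have $q\ge\mu(r)$ on $[s,\tau_U)$. Taking expectations in (\ref{dW}) gives
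$$
\EE\big[W(\tau_U\wedge\theta_k)+\mu(r)(\tau_U\wedge\theta_k-s)\big]\le w .
$$
Almost surely, $\tau_U\wedge\theta_k=\tau_U$ for large $k$, and $W(\tau_U)\ge v$. Fatou's lemma yields $v+\mu(r)\,\EE(\tau_U-s)\le w$, which is (\ref{mean}). \hfill$\Box$

\medskip
This completes the proof of the theorem of Yin, Ding and Khoo. The rest of the paper is not needed for it. We first show that a proof at this level of generality cannot pass through convergence of $X(t)$ to the origin.

\begin{example}\label{ex1}{\rm
Let $n=1$ and $\phi(t)=(1+t^4\sin^2\pi t)^{-1/2}$. Then $0<\phi\le1$, and $\phi(j)=1$ for every integer $j\ge0$. The function $\phi^2$ is integrable, because
$$
\int_j^{j+1}\phi(t)^2\,dt\le\int_0^1\frac{dt}{1+j^4\sin^2\pi t}=\frac1{\sqrt{1+j^4}} .
$$
Take
$$
\sigma=0,\qquad f(t,x)=\frac{\phi'(t)}{\phi(t)}\,x,\qquad V(t,x)=\Big(1+\int_t^\infty\phi(u)^2\,du\Big)\frac{x^2}{\phi(t)^2}.
$$
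Then $V\ge x^2$ and $\LL V=-x^2$. So (H1), (H2) and even (\ref{strong}) hold, with $\nu=0$ and $\mu(y)=y^2$. The solution starting at time $0$ is $X(t)=\phi(t)x_0$, and $X(j)=x_0$ for every $j$. For $x_0\ne0$ it does not converge to $0$.}
\end{example}

Under (H3) alone, Theorem \ref{main} gives no estimate of the residence time. Inequality (\ref{key}) supplies one. In the remainder of the paper we take $s=0$ and write
$$
c=\mu(r),\qquad \Delta=V(0,x_0)+\int_0^\infty\nu(t)\,dt-v .
$$

\begin{theorem}\label{tail}
Assume {\rm(H1)--(H3)} and let $x_0\notin U$. Then $\Delta\ge0$, and
\begin{align}
\EE e^{-\lambda\tau_U}&\ge e^{-\Delta\sqrt{2\lambda/c}}&&\mbox{for }\ 0<\lambda\le2c,\label{laplace}\\
\pp(\tau_U>T)&\le\frac{9\Delta}{4\sqrt{cT}}&&\mbox{for }\ T\ge\frac1{2c}.\label{sqrt}
\end{align}
\end{theorem}

\noindent{\bf Proof.} Use (\ref{key}) with $a=\sqrt{2\lambda/c}$ and $\theta=\tau_U\wedge\theta_k$. Bounded convergence gives $\EE Z(\tau_U)\ge e^{-aw}$. By (\ref{geo}), $Z(\tau_U)\le e^{-av-\lambda\tau_U}$. This proves (\ref{laplace}), which forces $\Delta\ge0$. With $\lambda=1/T$, we obtain
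$$
(1-e^{-1})\,\pp(\tau_U>T)\le\EE\big(1-e^{-\tau_U/T}\big)\le\Delta\sqrt{\frac2{cT}} .
$$
Since $\sqrt2/(1-e^{-1})<9/4$, the bound (\ref{sqrt}) follows. \hfill$\Box$

\begin{example}\label{ex2}{\rm
Let $n=m=1$, $f(x)=-x(2-|x|)^+$ and $\sigma(x)=1\wedge(|x|-1)^+$. Define a $C^2$ function by
$$
V(x)=\tfrac18(3+6x^2-x^4)\quad\mbox{for }|x|\le1,\qquad V(x)=|x|\quad\mbox{for }|x|\ge1 .
$$
Since $\sigma^2V''=0$, we have $\LL V=fV'\le0$. The quantity $(V'\sigma)^2-\LL V$ equals $1$ for $|x|\ge1$, and equals $x^2(2-|x|)(3-x^2)/2\ge x^2$ for $|x|\le1$. Hence (H1)--(H3) hold with $\nu=0$ and $\mu(y)=y^2/(1+y^2)$.

Take $U=(-\delta,\delta)$ and $x_0>\delta\ge2$. Then $\Delta=x_0-\delta$, and $X(t)=x_0+B_t$ up to time $\tau_U$. The Brownian passage time formulas \cite[Section 2.8]{KS} give
$$
\EE e^{-\lambda\tau_U}=e^{-\Delta\sqrt{2\lambda}},\qquad \pp(\tau_U>T)\sim\Delta\sqrt{\frac2{\pi T}}\quad(T\to\infty).
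$$
Thus the mean residence time can be infinite under (H3), and the order $T^{-1/2}$ in (\ref{sqrt}) is optimal. Also $c=\delta^2/(1+\delta^2)\to1$ as $\delta\to\infty$, so the constant $2$ in the exponent of (\ref{laplace}) cannot be lowered.}
\end{example}

\begin{remark}\label{r2}{\rm
Theorems \ref{main} and \ref{tail} remain true if (H3) and (\ref{strong}) are required only for $x\notin U$. Regularity follows from Remark \ref{r1} with $\alpha=0$ and $\gamma(t)=\nu(t)+\max_{u\le t,\,x\in[U]}|\LL V(u,x)|$. Inequality (\ref{key}) still holds for $\theta=\tau_U\wedge\theta_k$, and $Z(\tau_U\wedge\theta_k)\to0$ on $\{\tau_U=\infty\}$ by (\ref{geo}). Hence $\pp(\tau_U<\infty)\ge e^{-aw}$ for all $a\in(0,2]$, which gives recurrence. The proofs of the estimates are unchanged.}
\end{remark}

\section{Domain Aiming Control}

Fix $T>0$, $0<p<1$ and $x_0\notin[U]$. Following \cite{YDK}, we call a Markov control for (\ref{control}) a {\sl domain aiming controller} for these data if the closed-loop equation has a unique regular solution and $\pp(\tau_U\le T)\ge p$.

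\begin{theorem}\label{aim}
Let $u$ be a Markov control whose closed-loop equation satisfies {\rm(H1)--(H3)} for some $V$, $\nu$ and $\mu$. Then $u$ is a domain aiming controller in each of the following cases:
\begin{itemize}
\item[{\rm(i)}] condition {\rm(\ref{strong})} holds and $\Delta\le(1-p)\,cT$;
\item[{\rm(ii)}] $cT\ge\frac12$ and $\Delta\le\frac49(1-p)\sqrt{cT}$.
\end{itemize}
\end{theorem}

\noindent{\bf Proof.} The solution is regular by Theorem \ref{reg}. In case (i), Markov's inequality and (\ref{mean}) give $\pp(\tau_U>T)\le\Delta/(cT)\le1-p$. In case (ii), (\ref{sqrt}) gives $\pp(\tau_U>T)\le1-p$. \hfill$\Box$

\medskip
Case (i) is the first of the two criteria derived in the proof of \cite[Theorem 4.1]{YDK}. Case (ii) does not require (\ref{strong}), and applies to closed-loop systems with infinite mean residence time, such as that of Example \ref{ex2}. By Remark \ref{r2}, in both cases the differential inequality has to be checked only outside $U$.

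\section{Conclusion}

The recurrence and residence time theorem of \cite{YDK} has been proved under its original hypotheses. Regularity and recurrence both follow from the single inequality (\ref{key}), and the bound on the mean follows from (\ref{dW}). The argument makes no claim about the limit of the solution, which need not exist. Stopping the same submartingale at the boundary of the target gives a tail estimate of optimal order under (H1)--(H3), and with it a domain aiming criterion that does not depend on a finite mean residence time.

\end{document}
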